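# NS-GDA: Achieving the Optimal Communication Complexity in Federated Min-Max Learning with Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated nonconvex-PL min-max learning with $M$ arbitrarily heterogeneous clients. In each round, $m$ random clients make $K\ge2$ stochastic gradient calls each. The SAGDA algorithm reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ rounds, but this notation hides large factors in the condition number $\kappa$ and the ratio $M/m$. We show that the optimal number of rounds is, up to universal constants,

$$
1+\frac{\log M}{\log\frac{M}{M-m}}+\kappa\Big(1+\frac{\sqrt M}{m}\Big)\Big(\frac{L\Delta}{\epsilon^2}+\log\kappa\Big)+\frac{\kappa^2\sigma^2}{mK\epsilon^2}\Big(\frac{L\Delta}{\epsilon^2}+\kappa\Big).
$$

Here $L$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. The formula holds for every $\kappa\ge1$ once $L\Delta/\epsilon^2$ exceeds a universal constant. It is attained by a new method, nested smoothed gradient descent ascent (NS-GDA), and the lower bound covers all randomized algorithms. We also determine the optimal complexity under bounded gradient dissimilarity when clients are numerous.

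## 1 Introduction

Adversarial training, robust learning and AUC maximization lead to min-max problems. When the data are spread over many devices, the number of communication rounds is often the main cost. Heterogeneous data and partial participation both increase it.

Yang, Liu, Zhang and Liu [1] addressed these two issues with SAGDA, for objectives that are nonconvex in $x$ and satisfy the Polyak–Łojasiewicz (PL) condition in $y$. Their main theorem gives $O(\epsilon^{-2})$ rounds with linear speedup. However, the step-size conditions of its Option I make the guarantee no better than order $\kappa^2(M/m)^2\epsilon^{-2}$. Shen et al. [3] later obtained $O(\kappa\epsilon^{-2})$ rounds with full participation. With client sampling, their bound needs bounded heterogeneity and grows to order $\epsilon^{-4}$. This leaves a basic question: *how many rounds are necessary and sufficient when conditioning, client sampling and gradient noise all matter?*

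Our contributions are as follows.

- We propose NS-GDA, which needs $O(\kappa(1+\sqrt M/m)\epsilon^{-2})$ rounds under arbitrary heterogeneity and retains linear speedup. In particular, $\sqrt M$ clients per round give the same order of rounds as full participation.
- We prove a lower bound that matches the full upper bound in every parameter, with no logarithmic gap. It shows that two additive costs are unavoidable: $\kappa(1+\sqrt M/m)\log\kappa$ rounds and $\kappa^3\sigma^2/\epsilon^2$ samples. The corresponding sample cost in [3] is of order $\kappa^5\epsilon^{-2}\log\kappa$.
- Under bounded gradient dissimilarity (BGD), a special case of NS-GDA stores nothing per client and has complexity independent of $M$. It lowers the dependence on $\epsilon$ from $\epsilon^{-4}$ to $\epsilon^{-3}$ rounds, and it is optimal for large $M$.

**Table 1.** Leading terms for nonconvex-PL problems with the best choice of $K$. Smoothness, gap, variance and dissimilarity are treated as constants. The SAGDA row is the most favorable reading of its theorem.

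| Method | BGD | Participation | Per-client samples | Rounds |
|---|---|---|---|---|
| SAGDA, Option I [1] | not needed | any $m$ | $\kappa^4/(m\epsilon^4)$ | $\kappa^2(M/m)^2\epsilon^{-2}$ |
| FESS-GDA [3] | needed | $m=M$ | $\kappa^2/(m\epsilon^4)$ | $\kappa\epsilon^{-2}$ |
| FESS-GDA [3] | needed | $m<M$ | $\kappa^2/(m\epsilon^4)$ | $\kappa^2/(m\epsilon^4)$ |
| **Theorem 1** | not needed | any $m$ | $\Theta(\kappa^2/(m\epsilon^4))$ | $\Theta(\kappa(1+\sqrt M/m)\epsilon^{-2})$ |
| **Theorem 2** | needed | large $M$ | $\Theta(\kappa^2/(m\epsilon^4))$ | $\Theta(\kappa\epsilon^{-2}+\kappa^{3/2}/(m\epsilon^3))$ |

Section 2 discusses earlier work. Section 3 presents the model, the algorithm and the results, and Section 4 concludes. The appendix contains all proofs.

## 2 Related work

**1) Federated learning.** SCAFFOLD [5] uses control variates to remove heterogeneity assumptions. Recursive estimators for partial participation are studied in [6, 7, 8], and [8] also proves lower bounds. These works concern minimization. Federated nonconvex-PL problems are treated in [1–4]. The method of [4] has $\epsilon^{-3}$ sample complexity but needs smooth sample functions, which neither [1] nor this paper assumes. Our estimator combines a SAGA table [9] with recursive [10] and nested [11] differences.

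**2) Min-max optimization.** Our smoothed update and its potential function come from Zhang et al. [12] and Yang et al. [13]. For finite sums of $M$ terms with exact gradients, upper bounds with the factor $\sqrt M\kappa$ appear in [14, 15], under different stationarity criteria or with extra terms. Zhou [16] obtains near-optimal finite-sum bounds in the strongly concave case, using a three-phase schedule like ours. For strongly concave problems, Wu et al. [20] identify an additive sample cost $\kappa^2\sigma^2/\epsilon^2$.

**3) Lower bounds.** Two works are closest to ours.

- Pan and Li [17] prove $\Omega(\kappa L\Delta/\epsilon^2)$ for deterministic single-machine nonconvex-PL algorithms. We use their device of masking each outer link by a perspective-scaled dual chain.
- Peng, Tang and Jia [18] prove tight bounds for minimizing individually smooth finite sums, extending the PL lower bound of [19]. Our basic chain, its geometric scales and the spreading of a hidden direction over the components follow their approach.

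The radial map comes from [21]. The Bernoulli oracle and the cutoff in Appendix A.5 are adapted from [22].

A direct combination of [17] and [18] would make individual clients too rough in $x$. We avoid this by moving the outer chain into the dual variable. We also give a hidden-sign instance for the two additive costs, and we allow arbitrarily many adaptive local queries.

## 3 Problem statement and algorithm design

Write $z=(x,y)$ and consider

$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y),\qquad f=\frac1M\sum_{i=1}^M f_i,\qquad \Phi(x)=\max_y f(x,y).
$$

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (PL condition).** The maximum defining $\Phi$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$ for all $x,y$. We set $\kappa=L/\mu\ge1$.

**Assumption 3 (Stochastic gradients).** A call at $z$ by client $i$ returns a fresh unbiased estimate of $\nabla f_i(z)$ with variance at most $\sigma^2$.

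These are the assumptions of [1], with $\sigma^2=\sigma_x^2+\sigma_y^2$. We start at the origin, put $\Phi^*=\inf\Phi$, and assume

$$
[\Phi(0)-\Phi^*]+[\Phi(0)-f(0,0)]\le\Delta. \tag{1}
$$

The left side is within a factor of ten of the initial potential gap in [1].

**Definition 1 (Algorithms).** In each round, a uniformly random set of $m$ clients is drawn independently of the past. Each of them receives a message from the server, makes at most $K$ adaptive oracle calls, and replies. After $T$ rounds the server outputs $\hat x$. Messages, memory, computation and randomization are unrestricted.

**Definition 2 (Complexity).** $T^*$ is the least $T$ for which some algorithm ensures $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 1–3 and (1), in every dimension. The per-client sample complexity of an algorithm is $KT$.

Throughout, $M\ge2$, $1\le m\le M$ and $K\ge2$. We write

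$$
A=\frac{L\Delta}{\epsilon^2},\qquad \lambda=\log\frac M{M-m},\qquad R=1+\frac{\log M}{\lambda},
$$

with $1/\lambda=0$ if $m=M$. Always $1/\lambda\le M/m=O(R)$. If $m\le M/2$, then $R=\Theta((M/m)\log M)$.

### 3.1 The Nested Smoothed Gradient Descent Ascent (NS-GDA) algorithm

The server keeps the iterate $z$, a proximal center $c$, and a table $h_1,\dots,h_M$ of control variates. Clients keep no state. Let $\hat g_i(z;k)$ be the mean of $k$ fresh stochastic gradients of $f_i$ at $z$. Communication uses three routines.

1. $\mathrm{Fill}(z,q)$ runs for $1+\lfloor\lambda^{-1}\log(1/q)\rfloor$ rounds and sets $h_i=\hat g_i(z;K)$ for each client reached. A given client is missed with probability at most $q$.
2. $\mathrm{Mean}(z,n)$ collects $\hat g_i(z;K)$ for $n$ rounds. It returns $\frac1M\sum_ih_i$ plus the average of $\hat g_i-h_i$ over the $nm$ replies. Afterwards, it replaces $h_i$ by the first reply of client $i$, if there was one.
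3. $\mathrm{Diff}(z,z',n)$ returns the average of $\hat g_i(z;\lfloor K/2\rfloor)-\hat g_i(z';\lfloor K/2\rfloor)$ over the replies of $n$ rounds.

Fix $\eta=1/(288L)$, $C_1=25000$ and $S=1+\lceil\log_2\kappa\rceil$.

> **Algorithm 1: $\mathrm{Stage}(N,\nu,\beta)$**, started from the current $(z_0,c_0)$ and table.
>
> 1. Set $r=\lceil\max\{\sqrt M,\sigma^2/(K\nu^2)\}/m\rceil$, $b=rm$ and $p=\lceil\sqrt{2M/b}\,\rceil$. Draw $\tau$ uniformly from $\{0,\dots,N-1\}$.
> 2. For $t=0,\dots,\tau-1$, put $t'=p\lfloor t/p\rfloor$ and compute
> $$g_t=\begin{cases}\mathrm{Mean}(z_t,p^2r)&\text{if }p^2\mid t,\\ g_{t-p}+\mathrm{Diff}(z_t,z_{t-p},pr)&\text{if }p\mid t,\ p^2\nmid t,\\ g_{t'}+\mathrm{Diff}(z_t,z_{t'},r)&\text{otherwise,}\end{cases}$$
> $$x_{t+1}=x_t-2\eta\big(g_t^x+2L(x_t-c_t)\big),\quad y_{t+1}=y_t+\eta g_t^y,\quad c_{t+1}=c_t+\beta(x_t-c_t).$$
> 3. Make $(z_\tau,c_\tau)$ the current state.

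> **Algorithm 2: NS-GDA.**
>
> 1. Set $z=0$ and $c=0$. Run $\mathrm{Fill}(0,1/(8M\kappa A))$. If some client was missed, output $0$ and stop.
> 2. For $s=-S,\dots,S$, run $\mathrm{Stage}(N_s,\nu_s,\beta_s)$ and then $\mathrm{Fill}(z,\kappa/N_s)$.
> 3. Output the current $x$.

| Phase | $\nu_s^2$ | $N_s$ | $\beta_s$ |
|---|---|---|---|
| Warm-up, $s<0$ | $2^{-s}L\Delta/\kappa$ | $\lceil8C_1\kappa\rceil$ | $0$ |
| Main, $s=0$ | $\epsilon^2/(1040C_1\kappa)$ | $\lceil9C_1L\Delta/\nu_0^2\rceil$ | $\eta\mu/32$ |
| Refinement, $s>0$ | $2^{-s}\nu_0^2$ | $\lceil8C_1\kappa\rceil$ | $0$ |

Under Assumption 3, a gradient difference stays noisy even when its two points are close. A one-level recursion would accumulate $p^2$ such errors between calls to Mean. The nested recursion accumulates at most $p$ long differences, each averaged over $p$ times as many clients. This preserves linear speedup.

**Theorem 1 (Optimal communication complexity).** *There is a universal constant $A_0$ such that, whenever $A\ge A_0$,*

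$$
T^*=\Theta\Bigg(\underbrace{R}_{\text{coverage}}+\underbrace{\kappa\Big(1+\frac{\sqrt M}{m}\Big)(A+\log\kappa)}_{\text{optimization and client sampling}}+\underbrace{\frac{\kappa^2\sigma^2}{mK\epsilon^2}(A+\kappa)}_{\text{gradient noise}}\Bigg). \tag{2}
$$

*The implied constants are universal. NS-GDA attains the upper bound for every $A\ge1$.*

The first term is the time needed to hear from every client. The second does not depend on $K$, so no amount of local work reduces it in the worst case. The third shows linear speedup in $mK$. In the upper bound, the summands $\log\kappa$ and $\kappa$ come from the warm-up and refinement phases.

**Corollary 1 (Linear speedup).** *Suppose $A\ge\max\{A_0,\kappa,\kappa^{-1}\sqrt M\log M\}$, and let $K=\max\{2,\lceil\kappa\sigma^2/((m+\sqrt M)\epsilon^2)\rceil\}$. Then NS-GDA has*

$$
T=O\Big(\kappa\Big(1+\frac{\sqrt M}{m}\Big)\frac{L\Delta}{\epsilon^2}\Big),\qquad KT=O\Big(T+\frac{\kappa^2L\Delta\sigma^2}{m\epsilon^4}\Big).
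$$

*No algorithm, with any $K\ge2$, improves the order of either bound.*

This follows by substituting in (2) and using $R\le1+(M/m)\log M$.

**Remark.** The bound stated for Option II in [1, Theorem 1] involves neither $M$ nor any measure of heterogeneity. Lemma 8 below depends only on which clients have been contacted, and it rules out such a bound under partial participation. The proof in [1] omits the variance of the sampled clients' average gradient, a term that vanishes when $m=M$. We therefore compare with Option I.

### 3.2 Special case of NS-GDA: no stored control variates

When $M$ is very large, contacting every client is impractical. A bound on heterogeneity makes it unnecessary.

**Assumption 4 (Bounded gradient dissimilarity).** For all $z$, $\frac1M\sum_i\|\nabla f_i(z)-\nabla f(z)\|^2\le\zeta^2$.

*Table-free NS-GDA* keeps $h_i=0$ throughout and omits Fill and the coverage test. In line 1 of Algorithm 1, it replaces $M$ by $M_\nu=1+\zeta^2/\nu^2$.

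**Theorem 2 (Optimal complexity under BGD).** *Let Assumptions 1–4 and (1) hold, with $A\ge A_0$ and $\zeta\ge A_0\epsilon$. For every $M$, table-free NS-GDA ensures $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ within*

$$
O\Big(\kappa(A+\log\kappa)+\frac{\kappa^{3/2}\zeta A}{m\epsilon}+\frac{\kappa^2\zeta^2}{m\epsilon^2}+\frac{\kappa^2\sigma^2}{mK\epsilon^2}(A+\kappa)\Big) \tag{3}
$$

*rounds. If $M\ge\kappa^2\zeta^2/\epsilon^2$, every algorithm needs this many rounds in the worst case, up to a universal constant.*

In the BGD setting, [1] leaves open whether linear speedup in $K$ is possible with client sampling. Theorem 2 determines its extent for large $M$. With the other parameters fixed and $\sigma>0$, the speedup lasts until $K$ has order $1/\epsilon$, where the number of rounds has order $\epsilon^{-3}$. No algorithm can extend it further.

## 4 Conclusion

We determined the communication complexity of federated nonconvex-PL min-max learning up to universal constants, both under arbitrary heterogeneity and under bounded dissimilarity with many clients. The lower bounds use high dimension. The algorithm uses the problem parameters, and its constants are not optimized. The case $K=1$, and intermediate values of $M$ under Assumption 4, are not settled here.

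## A Proof

We use two known consequences of Assumptions 1 and 2.

- $\Phi$ is $2\kappa L$-smooth, and $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$ [23, Lemma A.5].
- $\frac\mu2\operatorname{dist}(y,\arg\max f(x,\cdot))^2\le\Phi(x)-f(x,y)$ [24, Theorem 2 and its proof].

Together they give

$$
\|\nabla\Phi(x)-\nabla_xf(z)\|^2\le2\kappa L(\Phi(x)-f(z))\le\kappa^2\|\nabla_yf(z)\|^2. \tag{4}
$$

We also use that a nonnegative $L'$-smooth function $g$ satisfies $\|\nabla g\|^2\le2L'g$.

### A.1 Proof for NS-GDA

Define

$$
F(z,c)=f(z)+L\|x-c\|^2,\quad \Psi(y,c)=\min_xF(z,c),\quad P(c)=\min_x\{\Phi(x)+L\|x-c\|^2\}.
$$

Both minimized functions are $L$-strongly convex. Call their minimizers $x^\circ(y,c)$ and $x^*(c)$. Strong convexity makes $x^\circ$ 1-Lipschitz in $y$, and makes both minimizers 2-Lipschitz in $c$. Put

$$
W=(F-\Psi)+(P-\Psi),\qquad V=W+P-\Phi^*,
$$
$$
a=\nabla_xF,\qquad u=\nabla_y\Psi=\nabla_yf(x^\circ,y),\qquad \mathcal G=\|a\|^2+\|u\|^2.
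$$

**Lemma 1 (Gap bounds).** *We have $0\le W\le\mathcal G/(2\mu)$ and $V\ge0$. Moreover,*

$$
\|\nabla_yf-u\|\le\|a\|,\qquad L\|x^\circ-x^*\|^2\le\mathcal G/\mu,\qquad L^2\|x-x^*\|^2\le2\kappa\mathcal G.
$$

*Proof.* Strong convexity gives $\frac L2\|x-x^\circ\|^2\le F-\Psi\le\|a\|^2/(2L)$. Hence $\|\nabla_yf-u\|\le L\|x-x^\circ\|\le\|a\|$.

Since $P\ge F(x^*,y,c)$, strong convexity and the PL condition at $(x^\circ,y)$ give

$$
\tfrac L2\|x^*-x^\circ\|^2\le P-\Psi\le\Phi(x^\circ)-f(x^\circ,y)\le\|u\|^2/(2\mu).
$$

The remaining claims follow from these two chains of inequalities, $\mu\le L$ and $P\ge\Phi^*$. ∎

**Lemma 2 (One-step progress).** *Let $e_t=g_t-\nabla f(z_t)$ and $0\le\beta\le\eta\mu/32$. Then*

$$
\|z_{t+1}-z_t\|^2\le\eta^2(12\mathcal G_t+8\|e_t\|^2), \tag{5}
$$
$$
V_{t+1}\le V_t-\frac\eta8\mathcal G_t-\frac{\beta L}2\|x_t-c_t\|^2+4\eta\|e_t\|^2. \tag{6}
$$

*Proof.* Drop the index $t$, and let $w=\nabla_yf-u$. Then $\nabla_zV=(a,w-u)$, and the step is $\delta_z=\eta(-2a-2e^x,\,u+w+e^y)$. Since $\|w\|\le\|a\|$, we have $\|(2a,w\pm u)\|^2\le6\mathcal G$. This gives (5) and

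$$
\langle\nabla_zV,\delta_z\rangle\le-\eta\mathcal G+\eta\sqrt{6\mathcal G}\,\|e\|\le-\tfrac\eta2\mathcal G+3\eta\|e\|^2.
$$

Next, $\nabla_cV=2L(c-x)+4L(x^\circ-x^*)$. For $\delta_c=\beta(x-c)$, Young's inequality and Lemma 1 give

$$
\langle\nabla_cV,\delta_c\rangle\le-\beta L\|x-c\|^2+4\beta\mathcal G/\mu\le-\beta L\|x-c\|^2+\tfrac\eta8\mathcal G.
$$

The function $V$ is $7L$-smooth in $z$. Its gradient $\nabla_cV$ is $5L$-Lipschitz in $z$ and $18L$-Lipschitz in $c$. The Taylor remainder is therefore at most

$$
6L\|\delta_z\|^2+12L\|\delta_c\|^2\le\tfrac\eta4\mathcal G+\tfrac\eta6\|e\|^2+\tfrac{\beta L}2\|x-c\|^2.
$$

Adding the three estimates proves (6). ∎

To analyze a stage, imagine that all $N$ steps are run. The index $\tau$ is independent of this run. Using the table at the beginning of step $t$, define

$$
\Gamma_t=\frac1M\sum_i\mathbb E\|h_i-\nabla f_i(z_t)\|^2.
$$

Also let $D_t=\mathbb E\|z_{t+1}-z_t\|^2$, $D=\sum_{t<N}D_t$ and $\mathcal E=\sum_{t<N}\mathbb E\|e_t\|^2$.

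**Lemma 3 (Bounded estimator error).** *A stage takes at most $5Nr+4M/m$ rounds, and*

$$
\mathcal E\le\frac{2\Gamma_0}b+17N\nu^2+36L^2D,\qquad \max_{t<N}\frac{\Gamma_t}b\le\frac{2\Gamma_0}b+4N\nu^2+24L^2D.
$$

*Proof.* The parameters satisfy

$$
\sigma^2/(bK)\le\nu^2,\qquad p^2b\ge2M,\qquad p^2\le4M/b+2\le6b.
$$

The three branches of Algorithm 1 use at most $Nr+p^2r$, $Nr$ and $Nr$ rounds. Since $p^2r\le4M/m+2r$, the round count follows.

A call to Mean misses a given client with probability at most $e^{-p^2b/M}\le1/4$. Thus, if $p^2\mid t$ and $t<k\le t+p^2$,

$$
\Gamma_k\le\tfrac12\Gamma_t+\frac{2\sigma^2}K+2L^2p^2\sum_{j=t}^{k-1}D_j. \tag{7}
$$

Summing (7) over consecutive multiples of $p^2$ gives

$$
\sum_{t<N,\ p^2\mid t}\Gamma_t\le Y:=2\Gamma_0+4N\sigma^2/K+4L^2p^2D.
$$

Using (7) once more gives $\Gamma_k\le Y$ for all $k<N$, which proves the second bound.

Given the past, Mean and Diff are unbiased. Sampling without replacement does not increase variance. So, over $n$ rounds, their mean squared errors are at most

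$$
\frac{\Gamma_t+\sigma^2/K}{nm}\qquad\text{and}\qquad\frac{L^2\mathbb E\|z-z'\|^2+6\sigma^2/K}{nm}.
$$

Each $e_t$ is a sum of martingale differences: one Mean error, at most $p$ errors of long differences (second branch), and at most one error of a short difference (third branch). Their second moments add.

- Each Mean error is used at most $p^2$ times. These errors contribute at most $Y/b+N\nu^2$ to $\mathcal E$.
- A long difference has mean squared error at most $\frac{L^2}{b}\sum_{j=t-p}^{t-1}D_j+6\nu^2/p$ and is used at most $p^2$ times. These contribute at most $p^2L^2D/b+6N\nu^2$.
- A short difference has mean squared error at most $\frac{pL^2}{b}\sum_{j=t'}^{t-1}D_j+6\nu^2$ and is used once. These also contribute at most $p^2L^2D/b+6N\nu^2$.

Adding the contributions and using $p^2\le6b$ proves the first bound. ∎

**Lemma 4 (One-stage progress).** *Let $\mathcal V=\mathbb EW_0$ if $\beta=0$, and $\mathcal V=\mathbb EV_0$ if $\beta=\eta\mu/32$. Put $U=L\mathcal V+\Gamma_0/b+N\nu^2$. Then*

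$$
\mathbb E\mathcal G_\tau\le C_1U/N,\qquad \max_{t<N}\Gamma_t\le C_1bU.
$$

*If $\beta=\eta\mu/32$, then also $L^2\mathbb E\|x_\tau-c_\tau\|^2\le C_1\kappa U/N$.*

*Proof.* Let $\mathcal S=\sum_{t<N}\mathbb E\mathcal G_t$ and $\mathcal X=\sum_{t<N}\mathbb E\|x_t-c_t\|^2$. By (5), $36L^2D\le\mathcal S/192+\mathcal E/288$. Lemma 3 then gives $\mathcal E\le18U+\mathcal S/128$.

Sum (6), noting that $V-W$ is constant in time when $\beta=0$:

$$
\mathcal S+\frac{4\beta L}{\eta}\mathcal X\le2304L\mathcal V+32\mathcal E\le2880U+\mathcal S/4.
$$

Hence $\mathcal S\le3840U$, and $\mu L\mathcal X\le23040U$ when $\beta=\eta\mu/32$. It follows that $\mathcal E\le48U$ and $36L^2D\le21U$. Lemma 3 now gives $\Gamma_t\le18bU$. ∎

**Proof of the upper bound in Theorem 1.**

*Accuracy.* The first Fill misses some client with probability at most $1/(8\kappa A)$. Since $\|\nabla\Phi(0)\|^2\le4\kappa L\Delta$, this event contributes at most $\epsilon^2/2$. Condition on its complement, which depends only on client sampling. The initial table error is then at most $\sigma^2/K$.

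By (1), (4) and Cauchy–Schwarz, $\|\nabla_xf(0)\|^2\le6\kappa L\Delta$. So initially

$$
W\le\Phi(0)-f(0)+\|\nabla_xf(0)\|^2/L\le7\kappa\Delta.
$$

Let $U_s$ be the value of $U$ for stage $s$. We claim that

$$
U_s/N_s\le4\nu_s^2\qquad\text{for all }s. \tag{8}
$$

For $s=-S$, this follows from the initial bounds and $\nu_{-S}^2\ge L\Delta$.

After stage $s$, Lemmas 1 and 4 give $L\mathbb EW\le C_1\kappa U_s/(2N_s)$. The next Fill leaves table error at most $(\kappa/N_s)C_1b_sU_s+\sigma^2/K$. The batch sizes $b_s$ are nondecreasing, and $P(c)-\Phi^*\le\Delta$ when the main stage starts. Therefore

$$
U_{s+1}\le2C_1\kappa\frac{U_s}{N_s}+2N_{s+1}\nu_{s+1}^2+L\Delta\,\mathbf 1_{\{s=-1\}}.
$$

If $s\ne-1$, this yields $U_{s+1}/N_{s+1}\le\nu_s^2+2\nu_{s+1}^2=4\nu_{s+1}^2$. If $s=-1$, it yields $U_0\le17C_1L\Delta+2N_0\nu_0^2\le4N_0\nu_0^2$. This proves (8).

Let $x'$ and $c$ be the primal point and center after the main stage. The center stays fixed from then on. Split $\hat x-c$ through $x^*(c)$ and $x'$. Lemmas 1 and 4 with (8) give

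$$
L^2\mathbb E\|\hat x-c\|^2\le3(2+2+1)\cdot4C_1\kappa\nu_0^2=60C_1\kappa\nu_0^2.
$$

At the final state, $\mathbb E\mathcal G\le4C_1\nu_0^2/\kappa$. By (4) and Lemma 1,

$$
\|\nabla\Phi(\hat x)\|\le\|a\|+2L\|\hat x-c\|+\kappa(\|a\|+\|u\|).
$$

Consequently

$$
\mathbb E\|\nabla\Phi(\hat x)\|^2\le10\kappa^2\mathbb E\mathcal G+8L^2\mathbb E\|\hat x-c\|^2\le520C_1\kappa\nu_0^2=\epsilon^2/2.
$$

*Rounds.* We have $r_s\le1+\sqrt M/m+\sigma^2/(mK\nu_s^2)$, and

$$
\sum_sN_s=O(\kappa(A+\log\kappa)),\qquad \sum_s\frac{N_s}{\nu_s^2}=O\Big(\frac{\kappa^2(A+\kappa)}{\epsilon^2}\Big). \tag{9}
$$

Thus $\sum_sN_sr_s$ is within (2). The calls to Fill and the terms $4M/m$ of Lemma 3 add

$$
O\big(\lambda^{-1}\log(M\kappa A)+(M/m)(1+\log\kappa)\big).
$$

Apply $\log t\le\frac12\log M+t/\sqrt M$ with $t=\kappa A$. The first summand is then $O(R+\kappa A\sqrt M/m)$. If $m\le M/2$, the same inequality with $t=\kappa$ bounds the second summand by $O(R+\kappa\sqrt M/m)$. If $m>M/2$, that summand is $O(1+\log\kappa)$. ∎

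### A.2 Proof for table-free NS-GDA

By Assumption 4, the variance of Mean is at most $(\zeta^2+\sigma^2/K)/(p^2b)\le\frac32\nu^2$. We still have $p^2\le6b$. So the bound on $\mathcal E$ in Lemma 3 holds with $\Gamma_0$ replaced by $0$. Lemma 4 and the accuracy proof then apply with all table terms deleted.

Stage $s$ takes at most $5N_sr_s+4M_{\nu_s}/m$ rounds, where $r_s\le2+\zeta/(m\nu_s)+\sigma^2/(mK\nu_s^2)$. In addition to (9),

$$
\sum_s\frac{N_s}{\nu_s}=O\Big(\frac{\kappa^{3/2}A+\kappa^2}{\epsilon}\Big),\qquad \sum_s\frac1{\nu_s^2}=O\Big(\frac{\kappa^2}{\epsilon^2}\Big).
$$

Since $\zeta\ge\epsilon$, the total is within (3). ∎

### A.3 Hard instances

The auxiliary notation of A.1 is no longer in use. From now on, $c$ and $C$ are positive universal constants that may change from line to line.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. Let $\chi=\psi^2$, $\gamma=100$ and $\rho(v)=v/\sqrt{1+\|v\|^2}$. For a unit vector $u\in\mathbb R^d$, put

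$$
s(v)=\langle u,\rho(v)\rangle,\qquad q(v)=\tfrac12\|v\|^2-\gamma s(v).
$$

The minimum $q^*$ of $q$ lies in $[-\gamma,0]$ and does not depend on $u$.

A *chain* has unit vectors $u_j$, nonincreasing scales $a_j>0$ and weights $\omega_j\in[0,2\gamma]$. With $s_j=\langle u_j,\rho(v_j/a_j)\rangle$, $\chi_j=\chi(s_j)$ and $\chi_0=1$, it is the function

$$
H(v)=\sum_j\Big\{\tfrac12\|v_j\|^2+a_j^2\big[\gamma-q^*-\gamma\chi_{j-1}(1+s_j)+\omega_j(1-\chi_j)\big]\Big\}. \tag{10}
$$

**Lemma 5 (PL chain).** *The function $H$ is $C_H$-smooth for a universal $C_H\ge1$, and $\min H=0$. If some $s_j\le0.9$, then $\|\nabla H\|\ge c\min_ia_i$. If $n\ge1$ and $\sum_{i\ge j}a_i^2\le3na_j^2$ for all $j$, then $H\le Cn\|\nabla H\|^2$ everywhere.*

*Proof.* Summand $j$ depends only on $v_{j-1}$ and $v_j$. Its Hessian is bounded by $C$, because $a_j\le a_{j-1}$. This proves smoothness.

Consider a single link. Let $\varrho=\sqrt{1+\|v\|^2}$ and $e=u-s\rho(v)$. Then

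$$
\nabla s=e/\varrho,\qquad 1-s^2\le\|e\|\le1,\qquad \langle v,e\rangle=s/\varrho.
$$

Suppose $s\le0.9$ and $\gamma\le k\le C$. Treating $s<-0.9$ and $|s|\le0.9$ separately gives $\langle k\nabla s-v,e\rangle=(k\|e\|^2-s)/\varrho\ge0.9/\varrho$. Hence

$$
\|v-k\nabla s\|\ge\max\{0.9/\varrho,\ \|v\|-C\}\ge c. \tag{11}
$$

Now suppose $s\ge0$, and write $v=tu+v_\perp$ with $t\ge0$ and $v_\perp\perp u$. Since $\nabla q=(1+\gamma s/\varrho^2)v-\gamma u/\varrho$, we have $\|v_\perp\|\le\|\nabla q(v)\|$. The function $t\mapsto q(tu)$ is 1-strongly convex on $[0,\infty)$, and its minimizer $t^*$ gives the global minimizer $t^*u$ of $q$. Thus $|t-t^*|\le\|\nabla q(tu)\|\le C\|\nabla q(v)\|$. By smoothness,

$$
q(v)-q^*\le C\|\nabla q(v)\|^2\qquad\text{whenever }s(v)\ge0. \tag{12}
$$

Also, (11) implies $s(t^*u)>0.9$.

Summand $j$ of $H$ is at least $a_j^2(q(v_j/a_j)-q^*)\ge0$, with $q$ formed from $u_j$. All summands vanish at $v_j=a_jt^*u_j$, so $\min H=0$. With $\bar v_j=v_j/a_j$,

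$$
\nabla_jH=a_j\big(\bar v_j-k_j\nabla s(\bar v_j)\big),\qquad k_j=\gamma\chi_{j-1}+\chi'(s_j)\Big[\omega_j+\gamma(1+s_{j+1})\frac{a_{j+1}^2}{a_j^2}\Big].
$$

The term involving $j+1$ is absent for the last link. In every case $k_j\in[\gamma\chi_{j-1},C]$.

Let $j$ be the first index with $s_j\le0.9$. Then (11) gives $\|\nabla_jH\|\ge ca_j$. For $i<j$, (12) bounds summand $i$ by $C\|\nabla_iH\|^2$. For $i\ge j$, summand $i$ is at most $\|\nabla_iH\|^2+Ca_i^2$. Summing gives the last claim. If there is no such $j$, then (12) applies to every summand. ∎

We next state the properties needed from a hard instance. Fix an integer $b\ge2$ and set $L_0=C_\star\sqrt b$, where $C_\star$ is a large universal constant.

A *hard family* is a function $f$ that depends on unit vectors $u_1,\dots,u_N\in\mathbb R^d$, for arbitrary $d$, and possibly on a sign $\theta$. It comes with the following data:

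- a threshold $\epsilon_0>0$ and a nonempty set $\mathcal H\subseteq[N]$ of *hard links*;
- maps $\pi_j(z)$ into the unit ball of $\mathbb R^d$, for $j\in[N]$;
- functions $\alpha_j(z)\ge0$ and maps $E_j=\pm\gamma\alpha_j\pi_j$, for $j\in\mathcal H$.

The maps $\pi_j$ and $\alpha_j$ are determined by $u_1,\dots,u_{j-1}$. Call $z$ *$j$-closed* if $\langle u_i,\pi_i(z)\rangle<0.8$ for every $i\ge j$. Let $f^{[j]}$ be the formula for $f$ with $u_j,\dots,u_N$ set to zero. We require four properties.

**(H1)** For $j\in\mathcal H$, the function $f^{[j]}$ does not depend on $\theta$. At a $j$-closed point, $\nabla f=\nabla f^{[j]}+DE_j^\top u_j$, and $\alpha_i$, $\nabla\alpha_i$ and $DE_i$ vanish for all hard $i>j$.

**(H2)** For any vectors $e_j$, the function $\sum_j\langle e_j,E_j\rangle$ is $C\max_j\|e_j\|$-smooth. For every $I\subseteq\mathcal H$, the function $\sum_{j\in I}\alpha_j$ is $C$-smooth, and for every direction $\delta$,

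$$
\sum_{j\in I}\|DE_j\,\delta\|\le C\Big(\sum_{j\in I}\alpha_j\Big)^{1/2}\|\delta\|.
$$

**(H3)** The function $f+\sum_j\langle e_j,E_j\rangle$ is $L_0$-smooth whenever all $\|e_j\|\le3\sqrt b$. The function $f$ is PL in $y$ with constant $\mu_0=L_0/\kappa$. Its gap (1) is at most $A\epsilon_0^2/(4L_0)$.

**(H4)** There is a fixed linear map $x\mapsto z(x)$ with the following property. If $z(x)$ is $j$-closed for the last hard link $j$, then $\|\nabla\Phi(x)\|\ge\epsilon_0$ for at least one value of $\theta$.

**Lemma 6 (Hard families).** *Let $A\ge A_0$.*

*(a) If $\kappa A\ge C\sqrt b$, there is a hard family with $|\mathcal H|\ge c\kappa A/\sqrt b$, $\epsilon_0=\Theta(\sqrt\kappa)$ and $\alpha_j\le1$.*

*(b) If $\kappa\ge C\sqrt b$, there are two hard families with $\epsilon_0=\Theta(\kappa)$. The first has $|\mathcal H|\ge c\kappa\log\kappa/\sqrt b$ and $\sum_j\alpha_j\le C\kappa^2$. The second has $|\mathcal H|\ge c\kappa/\sqrt b$ and $\alpha_j\le8$.*

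*Proof.* **Step 1: a PL criterion.** Let $n\ge1$, $y=(w,v)$ and $f=Q(x,w)-G(w,v)$. Suppose that:

- $Q$ is $1/n$-strongly concave in $w$;
- $G$ is $C/n$-smooth in $w$;
- $\min_vG=0$ for every $w$, and $G\le Cn\|\nabla_vG\|^2$.

Then $\Phi=\max_wQ$ and $n\|\nabla_wG\|^2\le CG$. Therefore

$$
\Phi-f\le\tfrac n2\|\nabla_wQ\|^2+G\le n\|\nabla_wf\|^2+CG\le Cn\|\nabla_yf\|^2.
$$

So $f$ is PL with constant $c_P/n$, for a universal $c_P\le1$. The constants in the hypotheses, as verified below, do not depend on $n$ or $C_\star$. Set $n=\lfloor c_P/\mu_0\rfloor$. If $n\ge1$, then $n=\Theta(\kappa/\sqrt b)$ and $\kappa\ge8$.

**Step 2: part (a) when $n\ge1$.** Let $H_0$ be a chain with $B$ links, unit scales and zero weights. Put $\ell^2=n\sqrt b$, $\Lambda=2C_H$ and

$$
Q(x,w)=nH_0(w/n)-\frac\Lambda{2n}\|w-\ell x\|^2. \tag{13}
$$

Let $r_k=\langle u_k,\rho(w_k/n)\rangle$, $t_1=1$ and $t_k=\psi(r_{k-1})$. For each $k\le B$, let $G_k$ be a chain in new variables $v_{k,1},\dots,v_{k,2n}$, with new vectors $u_{k,j}$ and

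$$
a_j=t_k,\qquad \omega_j=\gamma(1-r_k)\mathbf 1_{\{j>n\}}.
$$

When $t_k=0$, set $G_k=\frac12\sum_j\|v_{k,j}\|^2$. Define $G=\sum_kG_k$ and $f=Q-G$.

Order the links by $k$, placing $(k,1),\dots,(k,2n)$ before outer link $k$. The maps are $\pi_k=\rho(w_k/n)$ and $\pi_{k,j}=\rho(v_{k,j}/t_k)$, with $\pi_{k,j}=0$ when $t_k=0$. The hard links are the $(k,j)$ with $j\le n$. For them, $\alpha_{k,j}=t_k^2\chi_{k,j-1}$ and $E_{k,j}=\gamma\alpha_{k,j}\pi_{k,j}$.

*Smoothness and (H2).* Each nonquadratic term of $G$ has the form $t^2\,\Xi(r,\rho(v/t),\rho(v'/t))$, where $\Xi$ and its first two derivatives are bounded. The same holds for each $\alpha_{k,j}$, and for $\langle e,E_{k,j}\rangle$ when $\|e\|\le1$.

Since $\rho(v/t)=v/\|(t,v)\|$, its first two derivatives in $(t,v)$ are bounded by $C/t$ and $C/t^2$. On $0<t\le1$, each term therefore has Hessian at most $C$ and gradient at most $Ct$. It extends to $t=0$ with Lipschitz gradient. Substituting $t_k$ and $r_k$ leaves it $C$-smooth in $(w_{k-1}/n,w_k/n,v_{k,j-1},v_{k,j})$.

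A block of $v$ occurs in at most two terms, and a block of $w$ in at most $4n$. So the sums have Taylor remainder at most $C(\|\delta_w\|^2/n+\|\delta_v\|^2)$ in absolute value. This gives the smoothness claims in (H2). It also shows that $G$ is jointly $C$-smooth and is $C/n$-smooth in $w$.

Because $\chi=\psi^2$, the derivative of $E_{k,j}$ in the four arguments above is bounded by $C\sqrt{\alpha_{k,j}}$. Cauchy–Schwarz and the same counting give the inequality in (H2).

*(H1).* Let $z$ be $(k,j)$-closed with $j\le n$. Then $t_{k'}=0$ near $z$ for all $k'>k$.

If $t_k>0$, then $\chi_{k,i}=0$ near $z$ for all $i\ge j$. The term $-n\gamma t_k^2r_k$ of $Q$ then cancels the term $n\gamma t_k^2r_k$ of $-G_k$. Hence $f=f^{[k,j]}+\langle u_{k,j},E_{k,j}\rangle$ near $z$.

If $t_k=0$, then near $z$ the difference $f-f^{[k,j]}$ and all $\alpha_{k,i}$ and $E_{k,i}$ are bounded multiples of $t_k^2$. Their derivatives at $z$ therefore vanish. So (H1) holds in both cases.

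*(H4).* The maximizer $w^*$ of (13) satisfies $\nabla H_0(w^*/n)=\Lambda(w^*-\ell x)/n$, and $\nabla\Phi(x)=\ell\nabla H_0(w^*/n)$. Smoothness of $H_0$ gives $\|\nabla H_0(\ell x/n)\|\le\frac32\|\nabla H_0(w^*/n)\|$.

Take $z(x)=(x,\ell x,0)$. If this point is closed at the last hard link, then $r_B<0.8$ there. Lemma 5 gives $\|\nabla\Phi(x)\|\ge c\ell=:\epsilon_0$.

*(H3).* The function $f$ is $C\sqrt b$-smooth, so the smoothness claim holds for large $C_\star$. Lemma 5 and Step 1 give the PL claim. Since $0\le H_0(w)\le\frac12\|w\|^2+2\gamma B$, we have $\Phi\ge0$ and $\Phi(0)\le2\gamma nB$. Also $f(0)\ge-Cn$. The gap is thus at most $CnB$, and we may take $B=\lfloor cA\rfloor\ge1$. Finally, $|\mathcal H|=nB$.

**Step 3: part (a) when $n=0$.** Here $\mu_0>c_P$. If $\kappa\ge8$, take

$$
f(x,y)=H_0(y)-\tfrac\Lambda2\|y-\ell x\|^2,\qquad \Lambda=\mu_0+2C_H,\qquad \ell^2=\frac{L_0}{4\Lambda}=\Theta(\kappa).
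$$

This function is $\mu_0$-strongly concave in $y$. Its smoothness constant is at most $3C_H+L_0/8+L_0/4\le L_0/2$. The computations for (13) give $\epsilon_0=c\ell$ with $z(x)=(x,\ell x)$, and gap at most $CB$.

If $\kappa<8$, take $f=H_0(x)-\frac{L_0}2y^2$ and $z(x)=(x,0)$. Then $\epsilon_0=c$, the gap is at most $CB$, and the perturbations in (H3) involve only $x$.

In both cases, all $B$ links are hard. The map $\pi_j$ is $\rho$ of the $j$th block, $\alpha_j=\chi_{j-1}$ and $E_j=-\gamma\alpha_j\pi_j$. Properties (H1) and (H2) follow as in Step 2, with constant scales. We may take $B=\lfloor c\kappa A/\sqrt b\rfloor\ge1$.

**Step 4: part (b).** Here $n\ge1$. Let $J=\lceil\frac n2\log\kappa\rceil$ for the first family and $J=n$ for the second. Let $x$ and $w$ be scalars. Let $G(w,v)$ be the chain with $J+n$ links and

$$
a_j=e^{\max\{J-j,0\}/n},\qquad \omega_j=(1+\theta\sin(w/n))\mathbf 1_{\{j>J\}}.
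$$

Define $f=Q-G$, where

$$
Q(x,w)=n\theta\sin(w/n)-w^2/n+\sqrt b\,xw.
$$

The first $J$ links are hard, with $\pi_j=\rho(v_j/a_j)$, $\alpha_j=a_j^2\chi_{j-1}$ and $E_j=\gamma\alpha_j\pi_j$.

When the last $n$ values $\chi_j$ vanish, the terms containing $\theta$ cancel. With (10), this gives (H1). The derivative bounds of Step 2 apply, because the scales are constant in $z$ and nonincreasing in $j$, and $w$ occurs only in $n$ terms of unit scale. They give (H2) and the required smoothness of $G$ and $f$.

The scales satisfy $a_1^2\le\kappa$ and

$$
\sum_{i\ge j}a_i^2\le\frac{a_j^2}{1-e^{-2/n}}+n\le3na_j^2.
$$

Lemma 5 and Step 1 give the PL condition. These bounds also give $\sum_j\alpha_j\le3n\kappa$. When $J=n$, we have $\alpha_j\le e^2<8$.

Let $nw_\theta$ maximize $Q(x,\cdot)$. Then

$$
2w_\theta-\theta\cos w_\theta=\sqrt b\,x,\qquad \Phi'(x)=n\sqrt b\,w_\theta.
$$

If both $|w_+|$ and $|w_-|$ were at most $1/4$, subtracting the two equations would give $2\cos(1/4)\le2(w_+-w_-)\le1$, which is false. So (H4) holds at every $x$, with $\epsilon_0=n\sqrt b/4$ and $z(x)=(x,0,0)$.

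Finally, $\Phi\ge0$, $\Phi(0)\le n$ and $f(0)\ge-Cn\kappa$. The gap is at most $Cn\kappa$, which is at most $A\epsilon_0^2/(4L_0)$ when $A_0$ is large. ∎

### A.4 Proof of the lower bound in Theorem 1

**Lemma 7 (Rounds per link).** *Suppose a hard family is given.*

*(i) If $b\le M$, then $T^*\ge|\mathcal H|\max\{1,b/(3m)\}$, even with exact gradients.*

*(ii) If all $\alpha_j\le8$, then $T^*\ge c|\mathcal H|\sigma^2\epsilon_0^2/(mK\epsilon^2)$, even with identical clients.*

*Proof.* We construct $L_0$-smooth functions $f_i$ with mean $f$, and then rescale them to $(L/L_0)\varsigma^2f_i(z/\varsigma)$ with $\varsigma=2\epsilon L_0/(L\epsilon_0)$. By (H3), the result satisfies Assumptions 1 and 2 and (1). Gradients are multiplied by $2\epsilon/\epsilon_0$, so the unscaled oracle may have variance $\sigma_0^2=\sigma^2\epsilon_0^2/(4\epsilon^2)$.

Draw $\theta$ uniformly, and draw the $u_j$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. We will find an event of probability at least $3/4$, not depending on $\theta$, on which two things hold:

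- the output $\hat x$ is the same for both signs;
- $z(\hat x)$ is closed at the last hard link.

By (H4), the rescaled problem then has $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge\frac38(2\epsilon)^2>\epsilon^2$. So the algorithm fails on some fixed instance.

We use the following consequence of Hoeffding's inequality. Let $\pi$ be a fixed vector in the unit ball, and condition on at most half the coordinates of $u_j$. Those coordinates contribute at most $1/\sqrt2$ to $\langle u_j,\pi\rangle$. Hence

$$
\Pr(\langle u_j,\pi\rangle\ge0.8)\le e^{-d/250}. \tag{14}
$$

Throughout, condition on the sampled clients and the algorithm's random seed, and treat $z(\hat x)$ as one final query.

*(i)* Divide the clients into $b$ classes of sizes $M_g\ge M/(2b)$. Take $d$ divisible by $b$, and divide the coordinates into $b$ equal groups with projections $\Pi_g$. For client $i$ in class $g$, define

$$
u_j^{(i)}=\frac M{M_g}\Pi_gu_j,\qquad f_i=f+\sum_{j\in\mathcal H}\langle u_j^{(i)}-u_j,E_j\rangle. \tag{15}
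$$

These functions average to $f$. Since $\|u_j^{(i)}\|\le2\sqrt b$, they are $L_0$-smooth by (H3). At a $j$-closed point, (H1) gives

$$
\nabla f_i=\nabla f^{[j]}+DE_j^\top u_j^{(i)}+\sum_{k\in\mathcal H,\,k<j}DE_k^\top(u_k^{(i)}-u_k). \tag{16}
$$

The right side uses only $u_1,\dots,u_{j-1}$ and $\Pi_gu_j$.

Let $\tau=\lceil\lfloor b/2\rfloor/m\rceil$ and suppose $T<\tau|\mathcal H|$. Assign $\tau$ consecutive rounds to each hard link in order, counting the output as round $T+1$. Simulate the algorithm, answering all queries in the rounds of link $j$ by the right side of (16).

A simulated query in those rounds depends on the earlier vectors and on at most $(\tau-1)m+1\le b/2$ coordinate groups of $u_j$. This holds however many local calls precede it. The query does not depend on later vectors or on $\theta$.

Apply (14) to each link $k\ge j$, recalling that $\pi_k$ is determined by $u_1,\dots,u_{k-1}$. With probability at least $1-N(mKT+1)e^{-d/250}$, every simulated query is closed at its assigned link. For large $d$, this probability is at least $7/8$. On this event, induction over the queries shows that the real and simulated runs agree for both signs. Since $\tau\ge\max\{1,b/(3m)\}$, part (i) follows.

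*(ii)* We may assume $\sigma>0$. Take $f_i=f$. By (H2), $\|DE_j\|\le C_2$ for a universal $C_2$. Let $p=\min\{1,C_2^2/\sigma_0^2\}$.

At a query $z$, let $k$ be the first hard link for which $z$ is $k$-closed. With a fresh $\xi\sim\mathrm{Bernoulli}(p)$, the oracle returns

$$
\nabla f^{[k]}(z)+\frac\xi pDE_k(z)^\top u_k. \tag{17}
$$

If no such $k$ exists, it returns $\nabla f(z)$. By (H1), this oracle is unbiased, and its variance is at most $C_2^2(1-p)/p\le\sigma_0^2$.

Order the $mKT$ query slots by round, client and local index, and give each slot its own coin. If $T\le|\mathcal H|\sigma_0^2/(8C_2^2mK)$, Markov's inequality shows that fewer than $|\mathcal H|$ coins equal one with probability at least $7/8$. Condition on such coins.

Assign to each slot the hard link $j$ whose rank is one plus the number of earlier ones. In the simulation, answer by (17), where $k\le j$ is the first hard link such that $\langle u_i,\pi_i(z)\rangle<0.8$ for all $k\le i<j$. This is the true answer whenever $z$ is $j$-closed.

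The simulated answer uses $u_j$ only if $\xi=1$, in which case the assigned link advances. So each simulated query depends only on the vectors before its assigned link. The union bound and coupling from (i) now apply, and the total probability is at least $3/4$. ∎

**Lemma 8 (Client coverage).** *If $A\ge2$, then $T^*\ge R/2$, even when each contacted client reveals its whole function.*

*Proof.* Let $T\le\lambda^{-1}\log M$, and let $X$ count the clients never sampled. Then $\mathbb EX\ge1$. The events of being missed are pairwise nonpositively correlated, so $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$. Hence $\Pr(X>0)\ge1/2$.

For independent standard Gaussians $Z_i$ with mean $\bar Z$, and a uniform sign $\theta$, take

$$
f_i=\tfrac L2x^2-\big(2\epsilon\theta+\Sigma(Z_i-\bar Z)\big)x-\tfrac L2y^2.
$$

Every realization is admissible, with gap $2\epsilon^2/L$ and $\Phi'(x)=Lx-2\epsilon\theta$.

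On any proper subset of clients, the vector $(Z_i-\bar Z)$ is a nondegenerate Gaussian. So, given $X>0$, the total variation distance between the observations under the two signs tends to zero as $\Sigma\to\infty$. For every $x$, the average of $|\Phi'(x)|^2$ over the two signs is at least $4\epsilon^2$. Therefore $\mathbb E|\Phi'(\hat x)|^2\ge(2-o(1))\epsilon^2$.

Thus the integer $T^*$ exceeds $\lambda^{-1}\log M\ge0$, which gives $T^*\ge R/2$. ∎

**Completing the proof.** Lemma 8 gives the term $R$.

Take $b=2$. Lemma 6(a) and the two parts of Lemma 7 give the terms $\kappa A$ and $\kappa^2\sigma^2A/(mK\epsilon^2)$. The two families of Lemma 6(b) give $\kappa\log\kappa$ and $\kappa^3\sigma^2/(mK\epsilon^2)$. If the hypothesis of (b) fails, then $\kappa=O(1)$ and these last two terms are dominated by the first two.

If $m>M/2$, then $\sqrt M/m=O(1)$ and we are done. Otherwise take $b=M$. Lemmas 6 and 7(i) give $\kappa A\sqrt M/m$ and $\kappa\sqrt M\log\kappa/m$. If either hypothesis of Lemma 6 fails, the corresponding term is $O((M/m)\log M)=O(R)$.

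So $T^*$ is at least a constant multiple of each of the seven terms in the expansion of (2), and hence of their sum. ∎

### A.5 Proof of the lower bound in Theorem 2

**The noise terms.** Lemma 7(ii) uses identical clients, so both noise terms carry over.

**The term $\kappa\log\kappa$.** Use the first family of Lemma 6(b) with $b=2$. By (H2), the functions (15) satisfy

$$
\|\nabla f_i-\nabla f\|\le C\Big(\sum_j\alpha_j\Big)^{1/2}\le C\epsilon_0.
$$

After rescaling, the dissimilarity is at most $C\epsilon\le\zeta$, so Lemma 7(i) applies. For bounded $\kappa$, this term is dominated by $\kappa A$.

**The terms $\kappa A$ and $\kappa^{3/2}\zeta A/(m\epsilon)$.** Use Lemma 6(a), and replace $E_j$ in (15) by $\phi_jE_j$, where

$$
\phi_j=1-\psi(S_j),\qquad S_j=\sum_{k\in\mathcal H,\,k>j}\alpha_k.
$$

The clients still average to $f$. Each $S_j$ is nonnegative and $C$-smooth, so $\|\nabla S_j\|^2\le CS_j$. Hence $\phi_j$ has first and second derivatives bounded by $C$.

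At a given point, only the indices in $I=\{j:S_j\le0.9\}$ contribute to the derivatives. Since $\alpha_j\le1$, we have $\sum_{j\in I}\alpha_j\le2$. Therefore

$$
\sum_{j\in I}\|E_j\|\le C,\qquad \sum_{j\in I}\|DE_j\,\delta\|\le C\|\delta\|.
$$

Differentiate $\sum_j\phi_j\langle e_j,E_j\rangle$ once and twice by the product rule; second derivatives exist almost everywhere. The last display controls every resulting term except $\sum_j\phi_j\langle e_j,D^2E_j\rangle$. That term is controlled by (H2), applied to the fixed vectors $\phi_j(z)e_j$. So both derivatives are bounded by $C\max_j\|e_j\|$.

For large $C_\star$, the modified clients are therefore $L_0$-smooth. After rescaling, their dissimilarity is at most $C\epsilon\sqrt{b/\kappa}$.

At a $j$-closed point, $\phi_j=1$ nearby, and (H1) shows that the later $\alpha_k$ vanish together with their gradients. So $\nabla f_i$ is again determined by $u_1,\dots,u_{j-1}$ and $\Pi_gu_j$, and the proof of Lemma 7(i) applies.

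Taking $b=2$ gives $\Omega(\kappa A)$. Next take $b=\lfloor c\kappa\zeta^2/\epsilon^2\rfloor$, which lies in $[2,M]$ for large $A_0$. This gives $\Omega(\kappa A\sqrt b/m)$, the required term, unless $\kappa A<C\sqrt b$. In that case the term is $O(b/m)$ and is covered by the next bound.

**The term $\kappa^2\zeta^2/(m\epsilon^2)$.** Let $b=\lfloor\kappa^2\zeta^2/(64\epsilon^2)\rfloor$, and form $b$ client classes as in Lemma 7. Let $\theta_g$ be independent uniform signs and let $\mathbf e_g$ be the standard basis of $\mathbb R^b$. For client $i$ in class $g$, put

$$
v_i=\frac{M\zeta}{2bM_g}\theta_g\mathbf e_g.
$$

Then $\|v_i\|\le\zeta$, and the mean $\bar v$ has coordinates $\zeta\theta_g/(2b)$.

For $\kappa\ge2$, take $f_i=\frac L2\langle x,y\rangle-\frac\mu2\|y\|^2+\langle v_i,y\rangle$. Then $\nabla\Phi(x)=\frac\kappa2(Lx/2+\bar v)$. For $\kappa<2$, take $f_i=\frac L2\|x\|^2+\langle v_i,x\rangle-\frac L2y^2$. Then $\nabla\Phi(x)=Lx+\bar v$. Both instances satisfy Assumptions 1–4 and have gap at most $32\epsilon^2/L\le\Delta$.

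If $mT\le b/2$, at least half of the signs are unobserved and independent of the output. Hence

$$
\mathbb E\|\nabla\Phi(\hat x)\|^2\ge\frac{\kappa^2}4\cdot\frac b2\cdot\frac{\zeta^2}{4b^2}\ge2\epsilon^2.
$$

So more than $b/(2m)$ rounds are necessary. Every term of (3) is now a lower bound up to a universal constant, which proves Theorem 2. ∎
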